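\documentclass[10pt]{article}
\usepackage[sectionbib,authoryear]{natbib}
\usepackage{amssymb,amsmath,bm,indentfirst}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\y}{\bm{y}}
\newcommand{\one}{\bm{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{E}}

\title{Cram\'er-type deviations and the type II error of the likelihood ratio test for high dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the likelihood ratio test (LRT) of $\Sigma_p=I_p$ when the dimension $p$ grows with the sample size $n$. For sub-Gaussian data and an arbitrary covariance matrix, we bound the relative error of the normal approximation in both tails of the statistic. For $p$ proportional to $n$, the known power formula then gives the type II error up to a factor $1+o(1)$ whenever $\tr(\Sigma_p)-\log|\Sigma_p|-p$ is $o(n^{1/4})$, or $o(n^{1/3})$ if the eigenvalues are bounded above. In the bounded case the formula gives the correct exponent over the whole range $o(n)$. The powers $1/4$ and $1/3$ are optimal, and the relative error bound cannot hold without sub-Gaussian tails.
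\end{abstract}

\section{Introduction}
Many procedures for high dimensional data begin by checking a proposed covariance matrix. Given independent and identically distributed (i.i.d.) observations $X_1,\dots,X_n$ in $\mathbb R^p$ with unknown mean $\mu$ and positive definite covariance matrix $\Sigma_p$, the standard form of the problem is
\begin{equation}\label{h0}
H_0:\ \Sigma_p=I_p\qquad\text{vs}\qquad H_1:\ \Sigma_p\ne I_p .
\end{equation}
The likelihood ratio test (LRT) rejects for large estimated values of
\[
L_l(\Sigma_p)=\tr(\Sigma_p)-\log|\Sigma_p|-p .
\]

The null distribution of the LRT for $p$ comparable to $n$ was found by \cite{Bai09}, \cite{JJY} and \cite{Wang12}. \cite{WCM} proved asymptotic normality under alternatives with $\tr(\Sigma_p-I_p)^2=o(p)$ and obtained the limiting power when $L_l(\Sigma_p)$ converges. Later work enlarged the class of alternatives. For Gaussian data, general alternatives were studied by \cite{CJ} and \cite{HJS}. For non-Gaussian data, central limit theorems for linear spectral statistics cover bounded covariance matrices \citep{ZBY,NY} and a fixed number of diverging spikes \citep{LHBS}; see also \cite{Yin}. \cite{Cui} gave a rate in Kolmogorov distance in the bounded case.

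These results control absolute errors. When $L_l(\Sigma_p)$ grows, the type II error soon becomes smaller than the error of approximation, and its size is then left undetermined. What is needed is a bound on the relative error. For Gaussian data, where explicit transforms are available, \cite{JW} proved moderate deviation principles for several LRTs under the null hypothesis, and \cite{DHR} obtained precise deviations of Wishart determinants. \cite{DE} studied moderate deviations of determinants of Wigner matrices that match a Gaussian ensemble to four moments. We know of no published relative error bound for the LRT of (\ref{h0}) with high dimensional non-Gaussian data, even under $H_0$.

Here we prove such a bound for sub-Gaussian data. The eigenvalues of $\Sigma_p$ may tend to zero or to infinity in any number. The data may be skewed or discrete, and no Gaussian moments beyond the second need be matched. \cite{WCM} remarked that their formula approximates the power well unless the power is very near one. We show that it remains correct, even in relative terms, for type II errors as small as $\exp\{-o(n^{1/2})\}$, and as small as $\exp\{-o(n^{2/3})\}$ when $\Sigma_p$ is bounded. Neither range can be enlarged.

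Section 2 gives the model and the theorems. Section 3 shows by examples that they are sharp. The proofs are in the Appendix.

\section{Main Results}
We use the model of \cite{WCM},
\[
X_k=\Sigma_p^{1/2}Y_k+\mu,\qquad k=1,\dots,n,
\]
where the $p\times n$ matrix $\mathcal Y=(Y_1,\dots,Y_n)=(Y_{ia})$ has i.i.d. entries with $EY_{11}=0$, $EY_{11}^2=1$ and $EY_{11}^4=3+\Delta$. Let $S_n$ be the sample covariance matrix, centered at the sample mean and with divisor $n-1$. With $y_n=p/n<1$ and $d(y)=1+(1/y-1)\log(1-y)$, put
\[
L_n=\frac1p\tr(S_n)-\frac1p\log|S_n|-1-d(y_n),
\]
where $L_n=+\infty$ if $S_n$ is singular. Let
\[
\mu_n=y_n(\Delta/2-1)-\tfrac32\log(1-y_n),\qquad \sigma_n^2=-2y_n-2\log(1-y_n).
\]
Write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The LRT of nominal level $\alpha$ rejects when $pL_n-\mu_n>z_{1-\alpha}\sigma_n$, and we denote its type II error by $\beta_n(\Sigma_p)$. Our starting point is the following result.

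\begin{thm}[Theorems 2 and 3 of \cite{WCM}]\label{old}
Let $y_n\to y\in(0,1)$. If $\tr(\Sigma_p-I_p)^2/p\to0$, then $(pL_n-L_l(\Sigma_p)-\mu_n)/\sigma_n$ converges in distribution to $N(0,1)$. If $L_l(\Sigma_p)$ has a limit in $(0,\infty)$, then $\beta_n(\Sigma_p)-\beta_n^0(\Sigma_p)\to0$, where
\[
\beta_n^0(\Sigma_p)=\Phi\big(z_{1-\alpha}-L_l(\Sigma_p)/\sigma_n\big).
\]
\end{thm}

Let $\|\cdot\|$ be the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. Set $A=\Sigma_p-I_p$, $\tau=1+\|A\|$ and
\[
s_n^2=\sigma_n^2+\frac1n\Big(2\tr A^2+\Delta\sum_iA_{ii}^2\Big),\qquad
Z_n=\frac{pL_n-L_l(\Sigma_p)-\mu_n}{s_n},\qquad \eps_n=\frac{\tau}{ns_n}.
\]
For constants $K>0$ and $\delta\in(0,1)$ we assume
\begin{gather}
E\exp(Y_{11}^2/K^2)\le2,\label{sg}\\
p\le(1-\delta)n,\qquad ns_n^2\ge\delta\tr A^2 .\label{nd}
\end{gather}
The last inequality holds for every $\Sigma_p$ when $\delta\le2+\Delta$. For a fixed entry distribution it is therefore a restriction only if $Y_{11}=\pm1$.

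\begin{thm}\label{main}
Assume (\ref{sg}) and (\ref{nd}). There are $c,C>0$, depending only on $K$ and $\delta$, with the following property. For $x\ge0$ put $r=x+\log n$ and $\omega=\eps_nr^3$.
\begin{itemize}
\item[(1)] If $r\le c/\eps_n$, then
\[
\left|\log\frac{P(Z_n\le-x)}{\Phi(-x)}\right|\le C(\omega+\sqrt\omega).
\]
\item[(2)] If $r\le c\min(1/\eps_n,\sqrt n)$, the same bound holds for $P(Z_n\ge x)$.
\end{itemize}
\end{thm}

We always have $\eps_n\le1/p+(\delta n)^{-1/2}$. Hence, if $p/\log^3n\to\infty$, then $Z_n$ is asymptotically standard normal for every sequence of covariance matrices satisfying (\ref{nd}). Moreover, both tail ratios tend to one for $x=o(\eps_n^{-1/3})$. When $p\asymp n$ and $\|\Sigma_p\|$ is bounded, $\eps_n\asymp1/n$. The normal zone is then $x=o(n^{1/3})$, compared with the usual $o(n^{1/6})$ for a sum of $n$ independent variables. In particular, normal $p$-values as small as $\exp\{-o(n^{2/3})\}$ have vanishing relative error under $H_0$.

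The lower tail gives the type II error.

\begin{thm}\label{power}
Assume (\ref{sg}) and $\delta\le y_n\le1-\delta$, and fix $\alpha\in(0,1)$. There are $c,C,n_0>0$, depending only on $K,\delta,\alpha$, such that for $n\ge n_0$ and every $\Sigma_p$ with $\tau L_l(\Sigma_p)\le cn$,
\[
\left|\log\frac{\beta_n(\Sigma_p)}{\beta^0_n(\Sigma_p)}\right|\le C(w+\sqrt w),\qquad
w=\frac{\tau\,(L_l(\Sigma_p)+\log n)^3}{n}.
\]
In particular:
\begin{itemize}
\item[(1)] $\beta_n/\beta_n^0\to1$ if $L_l(\Sigma_p)=o(n^{1/4})$, and also if $\|\Sigma_p\|=O(1)$ and $L_l(\Sigma_p)=o(n^{1/3})$.
\item[(2)] $\log\beta_n\sim-L_l(\Sigma_p)^2/(2\sigma_n^2)$ if $L_l(\Sigma_p)\to\infty$ and $\tau L_l(\Sigma_p)=o(n)$.
\end{itemize}
\end{thm}

This quantifies the sensitivity to small eigenvalues observed by \cite{WCM}. Suppose one eigenvalue equals $\rho\to0$, the others equal one, and $\log(1/\rho)=o(n)$. Then the test misses the alternative with probability $\exp\{-(1+o(1))\log^2\rho/(2\sigma_n^2)\}$, whatever the eigenvector and the sub-Gaussian entry distribution.

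\section{Examples}
We examine the limits of the theorems by exact calculations for $\Sigma_p=\diag(\rho,1,\dots,1)$, the family simulated by \cite{WCM}. Both thresholds in Theorem \ref{power}(1) are attained in this family.

\begin{prop}\label{sharp}
Let the data be Gaussian, let $y_n\to y\in(0,1)$, and put $\sigma=\lim\sigma_n$. Fix $a>0$.
\begin{itemize}
\item[(1)] If $\rho<1$ and $L_l(\Sigma_p)\sim an^{1/3}$, then $\beta_n/\beta_n^0\to\exp\{-2y^2a^3/(3(1-y)\sigma^6)\}<1$.
\item[(2)] If $\rho>1$ and $L_l(\Sigma_p)\sim an^{1/4}$, then $\beta_n/\beta_n^0\to\exp(a^4/\sigma^4)>1$.
\end{itemize}
\end{prop}

Theorem \ref{old} needs only four moments, whereas Theorem \ref{main} assumes (\ref{sg}). The stronger conclusion forces this assumption.

\begin{prop}\label{nec}
Fix an entry distribution with a finite fourth moment. Suppose that, for some $c,C>0$, the conclusion of Theorem \ref{main}(2) holds for all large $n$, for $p=\lfloor n/2\rfloor$ and for all $\rho>1$. Then (\ref{sg}) holds for some $K$.
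\end{prop}

The two tails also need different ranges. Take $\rho=1$ and $p\asymp n$. Since $L_l(S_n)\ge0$, we have $Z_n\ge-Cn$, so the range $x\le cn$ for the lower tail has the best possible order. If $Y_{11}$ has an atom of mass $\pi$, the first row of $\mathcal Y$ is constant with probability at least $\pi^n$, and then $Z_n=+\infty$. The upper tail estimate therefore fails for $\sqrt n\ll x\ll n$. We do not claim that the term $\sqrt\omega$ or the term $\log n$ is optimal.

\section{Appendix}
The proof starts from Girko's expansion of a determinant by successive projections, as used by \cite{NV} and \cite{BPZ}. It then applies Cram\'er's change of measure for martingales \citep{GH,FGL}. General martingale bounds, applied one row at a time, lead only to the zone $o(n^{1/6})$. We therefore expose single entries, in an order that depends on the earlier rows. The main work is to control the conditional variance of this finer martingale, and the nonlinear remainder, at probabilities as small as $e^{-cn^2}$.

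\subsection{Auxiliary results}
In this subsection and the next, constants depend only on $K$ and $\delta$. Let $\y$ be a vector of independent copies of $Y_{11}$. We use the Hanson--Wright inequality \citep{RV}, combined with the sub-Gaussian bound for linear forms: for symmetric $G$ and a vector $f$,
\begin{equation}\label{hw}
\log E\exp\{\lambda(\y'G\y-\tr G+f'\y)\}\le C\lambda^2(\|G\|_F^2+\|f\|^2),\qquad|\lambda|\|G\|\le c .
\end{equation}
We also use the standard bound $P(\|\mathcal Y\|>C(\sqrt n+u))\le2e^{-u^2}$ \citep[Theorem 4.4.5]{Ver}. The next result rests on the paving theorem of \cite{MSS}.

\begin{lem}[Theorem 3 of \cite{OZ}]\label{order}
The rows and columns of any symmetric matrix $G$ can be permuted simultaneously so that its strictly lower triangular part has norm at most $C\|G\|$, with $C$ absolute.
\end{lem}

The next two lemmas follow from standard arguments, namely Herbst's argument and the completion of a martingale by Gaussian increments.

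\begin{lem}\label{convex}
There is $K_1=K_1(K)$ with the following property. If $f\ge0$ is convex, $\sqrt f$ is $L$-Lipschitz and $\zeta$ is a standard normal vector, then
\[
\log Ee^{\lambda f(\y)}\le2\lambda Ef(K_1\zeta),\qquad0\le\lambda\le(2K_1L)^{-2}.
\]
\end{lem}
\noindent\emph{Proof.} For $u\ge0$ we have $E(\pm Y_{11}-u)_+\le2Ke^{-u^2/K^2}$ and $E(K_1\zeta_1-u)_+\ge cK_1e^{-u^2/K_1^2}$. The means are equal, so $K_1\zeta_1$ dominates $Y_{11}$ in convex order when $K_1$ is large. Replacing one coordinate at a time gives $\log Ee^{\lambda f(\y)}\le F(\lambda):=\log Ee^{\lambda f(K_1\zeta)}$. Since $\|\nabla f\|^2\le4L^2f$, the Gaussian logarithmic Sobolev inequality gives $(F/\lambda)'\le2K_1^2L^2F'$. Hence $F/\lambda\le Ef(K_1\zeta)+2K_1^2L^2F$, which proves the claim. \hfill$\square$

\begin{lem}\label{be}
Let $S=\sum_kU_k$ be a finite sum of martingale differences, and let $0<b\le1/2$. Suppose that, on an event $\Omega$ of probability at least $1-b$, the conditional variances have sum in $[1-b,1+b]$ and the conditional sixth moments have sum at most $b^4$. Then $\sup_v|P(S\le v)-\Phi(v)|\le C\sqrt b$.
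\end{lem}
\noindent\emph{Proof.} By Theorem 1 of \cite{Hae}, if the conditional variances of a martingale sum exactly to one, its Kolmogorov distance from $\Phi$ is at most $C(\sum_kEU_k^6)^{1/7}$. Stop our martingale just before the two predictable sums exceed $1+b$ or $b^4$, respectively. Append conditionally Gaussian increments of equal variance that bring the first sum to $1+b$. The law of the resulting sum $S'$ does not depend on their number. Letting that number grow shows that $S'$ is within $Cb^{4/7}$ of $\Phi$.

On $\Omega$ we have $|S'-S|\le\sqrt{2b}\,|\zeta|$, where $\zeta$ is standard normal and independent of $(S,\Omega)$. Thus, for $h\ge0$,
\[
P(\Omega,|S-v|\le h)\le2P(|S'-v|\le h+\sqrt{2b})\le C(h+\sqrt b).
\]
Conditioning on $\zeta$ and taking $h=\sqrt{2b}\,|\zeta|$ gives $|P(S\le v)-P(S'\le v)|\le C\sqrt b$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}
Drop the subscript $n$ from $s_n,\eps_n,Z_n$, and put $m=n-1$ and $\eta=\tau/n=\eps s$. Since $\sigma_n\ge y_n$ and $\Delta\ge-2$,
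\[
s\ge p/n,\qquad\|A\|_F^2\le Cns^2,\qquad ns\ge1/\eps,\qquad\eps\ge c/n .
\]
The last inequality follows from $s\le C\tau$. We assume $r\eps\le c_0$, where $c_0$ is chosen after all other constants. In particular $n$ is large, $1\le r\le n$ and $r\eta\le s$.

We say that a bound containing a constant $C$ holds with overwhelming probability (w.o.p.) if, for each fixed $N$, it fails with probability at most $e^{-Nr^2}$ when $C$ is large enough in terms of $N$. A single value of $N$ is fixed in Step 4. Let $\y_1,\dots,\y_p\in\mathbb R^n$ be the rows of $\mathcal Y$, and let $E^{(i)},P^{(i)}$ be conditional on $\y_1,\dots,\y_{i-1}$. For variables $U_i$ adapted to the rows, Markov's inequality for the exponential martingale gives
\begin{equation}\label{sm}
\sum_iU_i\le\sum_i\log E^{(i)}e^{U_i}+Cr^2\qquad\text{w.o.p.}
\end{equation}

\medskip\noindent\textbf{Step 1. Decomposition.}
Let $H=I_n-\one\one'/n$ and $B=\mathcal YH\mathcal Y'/m$. As in \cite{WCM},
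\begin{equation}\label{split}
L_l(S_n)-L_l(\Sigma_p)=L_l(B)+\tr A(B-I_p).
\end{equation}
The law of the right side is unchanged by a simultaneous permutation of the rows and columns of $A$. By Lemma \ref{order} we may assume that the strictly lower triangular part $A_L$ satisfies $\|A_L\|\le C\tau$.

Put $\Pi_1=H$ and $\Pi_{i+1}=\Pi_i-w_iw_i'$, where $w_i=\Pi_i\y_i/\|\Pi_i\y_i\|$. If $\Pi_i\y_i=0$, let $w_i$ be a measurably chosen unit vector in the range of $\Pi_i$. Then $\Pi_i$ is a projection of rank $k_i=n-i\ge\delta n$, it depends only on the earlier rows, and $|B|=\prod_i(\y_i'\Pi_i\y_i/m)$. Define $\ell(v)=v-\log(1+v)$ and
\[
V_i=\frac{\y_i'\Pi_i\y_i}{k_i}-1,\qquad M_i=\frac{1+A_{ii}}mH-\frac{\Pi_i}{k_i},\qquad g_i=\frac2m\sum_{j<i}A_{ij}H\y_j .
\]
Then (\ref{split}) becomes
\begin{equation}\label{dec}
sZ=\sum_i(\y_i'M_i\y_i-\tr M_i+g_i'\y_i)+\sum_i\ell(V_i)-\nu,
\end{equation}
where $\nu=pd(y_n)+\mu_n+\sum_i\log(k_i/m)$. The trapezoidal rule gives
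\begin{equation}\label{nu}
\nu=\frac{\Delta y_n}2-\log(1-y_n)+O(n^{-1})=\sum_i\Big(\frac1{k_i}+\frac\Delta{2n}\Big)+O(n^{-1}).
\end{equation}
Direct calculation shows that
\[
\|M_i\|\le C\eta,\qquad\|M_i\|_F^2=\frac1{k_i}-\frac1m+\frac{A_{ii}^2}m,\qquad\sum_i\|M_i\|_F^2\le Cs^2 .
\]

The stacked vector $(g_i)$ is the image of $(\y_i)$ under $\mathcal B=(2/m)A_L\otimes H$. Here $\|\mathcal B\|\le C\eta$ and $\|\mathcal B\|_F^2=4\|A_L\|_F^2/m\le Cs^2$. By (\ref{hw}) with $\lambda=\pm r/(\eta s)$,
\begin{equation}\label{gsum}
\Big|\sum_i\|g_i\|^2-\frac4m\|A_L\|_F^2\Big|\le Cr\eta s\qquad\text{w.o.p.}
\end{equation}

We next remove the unusually large $g_i$. For a nonempty set $I$ of rows, $\sum_{i\in I}\|g_i\|^2$ is a quadratic form of rank at most $n|I|$ and norm at most $C\eta^2$. By (\ref{hw}), there is $C_0$ such that it exceeds $C_0\eta^2(n|I|+u)$ with probability at most $e^{-n|I|-u}$, for all $u\ge0$. Set $\bar g_i=g_i$ if $\|g_i\|^2\le2C_0n\eta^2$, and $\bar g_i=0$ otherwise. Take a union bound over $I$ and apply it to the set of discarded rows. This gives the first bound below. The second follows from the first and (\ref{sm}) with $U_i=\pm(g_i-\bar g_i)'\y_i/\eta$:
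\begin{equation}\label{trunc}
\sum_i\|g_i-\bar g_i\|^2\le Cr^2\eta^2,\qquad\Big|\sum_i(g_i-\bar g_i)'\y_i\Big|\le Cr^2\eta\qquad\text{w.o.p.}
\end{equation}

Now put $\xi_i=\y_i'M_i\y_i-\tr M_i+\bar g_i'\y_i$, $J_i=\ell(\max(V_i,-1/2))$ and
\[
W=\sum_i\xi_i,\qquad s\R=\sum_i(g_i-\bar g_i)'\y_i+\sum_iJ_i-\nu,\qquad Z^*=W/s+\R .
\]
Then $Z\ge Z^*$, with equality unless some $V_i<-1/2$. By (\ref{hw}),
\begin{equation}\label{small}
P^{(i)}(V_i<-1/2)\le e^{-c_1n}.
\end{equation}

\medskip\noindent\textbf{Step 2. The diagonals of the projections.}
Let $D_i=\one/n-\diag(\Pi_i)/k_i\in\mathbb R^n$. Then $D_1=0$ and $\one'D_i=0$. We prove that, w.o.p.,
\begin{equation}\label{diag}
\max_i\|D_i\|^2\le\frac C{n^2}\Big(1+\frac{r^2}n\Big),\qquad\Big|\sum_iD_i'g_i\Big|\le Cr\eta s .
\end{equation}

For $l<p$, with $\circ$ denoting the entrywise product,
\[
e_l:=D_{l+1}-D_l=\big(w_l\circ w_l-\diag(\Pi_l)/k_l\big)/k_{l+1}.
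\]
Let $v\in\mathbb R^n$ depend only on the first $l-1$ rows. Then $k_{l+1}v'e_l=w_l'Gw_l$, where
\[
G=\Pi_l\diag(v)\Pi_l-k_l^{-1}\tr(\diag(v)\Pi_l)\,\Pi_l
\]
satisfies $\tr G=0$, $\|G\|_F\le\|v\|$ and $\|G\|\le2\|v\|_\infty$. Thus $n^2|v'e_l|$ is at most $C|\y_l'G\y_l|$ when $V_l\ge-1/2$, and is always at most $Cn\|v\|_\infty$. By (\ref{hw}) and (\ref{small}),
\begin{equation}\label{e1}
E^{(l)}\exp(\lambda n^2|v'e_l|)\le C\exp(C\lambda^2\|v\|^2),\qquad0\le\lambda\|v\|_\infty\le c .
\end{equation}
Similarly, $n^2\|e_l\|$ is at most $C(\|\Pi_l\y_l\|_4^2+\sqrt n)$ when $V_l\ge-1/2$, and is always at most $Cn$. Lemma \ref{convex} for $f(\y)=\|\Pi_l\y\|_4^2$, together with (\ref{small}), gives
\begin{equation}\label{e2}
E^{(l)}\exp(cn^2\|e_l\|)\le\exp(C\sqrt n).
\end{equation}

For $u>0$, the symmetric convex body $\{v:\|v\|_\infty\le1,\ \|v\|^2\le u\}$ has a $1/2$-net, in its own norm, of at most $5^n$ points. The entries of $k_iD_i$ lie in $[-1,1]$. So if $\|k_iD_i\|^2>u$, the vector $v=\sqrt uD_i/\|D_i\|$ lies in the body and satisfies $k_iv'D_i>u$. Some point $v$ of the net then has $k_iv'D_i>u/2$, and hence $\sum_ln^2|v'e_l|>nu/2$. By (\ref{e1}) with a small fixed $\lambda$,
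\[
P\big(\max_i\|k_iD_i\|^2>u\big)\le5^nC^ne^{C\lambda^2nu-\lambda nu/2}\le e^{Cn-cnu}.
\]
Taking $u=C(1+r^2/n)$ proves the first part of (\ref{diag}).

If $r^2\ge p$, this gives $\sum_i\|D_i\|^2\le Cr^2/n^2$. The second part of (\ref{diag}) then follows from (\ref{gsum}) and the Cauchy--Schwarz inequality.

Suppose instead that $r^2<p$. Then, w.o.p., $\|\mathcal Y\|\le C\sqrt n$ and $\max_i\|D_i\|\le C/n$. For $j\le l$ put $\theta_{jl}=\sum_{i>l}A_{ij}$, and let $f_l=\sum_{j<l}\theta_{jl}\y_j$. We have
\[
\sum_l\theta_{ll}^2=\|A_L'\one\|^2\le C\tau^2p,\qquad\|f_l\|\le\|\mathcal Y\|\,\|A\|\sqrt p\le C\tau\sqrt{np}.
\]
Substituting $D_i=D_j+\sum_{l=j}^{i-1}e_l$ and using $HD_i=D_i$ yields
\[
\frac m2\sum_iD_i'g_i=\sum_{l<p}\theta_{ll}D_l'\y_l+\sum_{l<p}\theta_{ll}e_l'\y_l+\sum_{l<p}e_l'f_l .
\]
We bound the absolute values of the three sums w.o.p., using (\ref{sm}) each time.
\begin{itemize}
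\item Since $\sum_l\theta_{ll}^2\|D_l\|^2\le C\tau^2p/n^2$, the first is at most $Cr\tau\sqrt p/n$ by (\ref{hw}).
\item The weights $|\theta_{ll}|/(C\tau\sqrt p)$ lie in $[0,1]$ and sum to at most $\sqrt p$. By (\ref{e2}) and Jensen's inequality, $\sum_l|\theta_{ll}|\,n^2\|e_l\|\le C\tau\sqrt p\,(\sqrt{np}+r^2)$. The second sum is therefore at most $C\tau p/n$.
\item By (\ref{e1}) with $v=f_l/\|f_l\|$, omitting zero vectors, $\sum_ln^2|e_l'f_l|/\|f_l\|\le C(p+r^2)$. The third sum is therefore at most $C\tau p/n$.
\end{itemize}
As $p/n\le s$, the total is at most $Cr\tau s$. This proves (\ref{diag}). We also record its consequence
\begin{equation}\label{dsum}
\sum_i\|D_i\|^2\le Crp/n^2\le Cr\eta s\qquad\text{w.o.p.}
\end{equation}

\medskip\noindent\textbf{Step 3. A martingale indexed by the entries.}
Given the first $i-1$ rows, order the coordinates of row $i$ by applying Lemma \ref{order} to $M_i$. Let $(R_i)_{ab}=2(M_i)_{ab}$ if $b$ precedes $a$, and $(R_i)_{ab}=0$ otherwise. Put
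\[
q_i=\diag(M_i)=D_i+A_{ii}\one/n,\qquad h_i=R_i\y_i+\bar g_i .
\]
Then $\|R_i\|\le C\eta$, $\|R_i\|_F^2=2\|M_i\|_F^2-2\|q_i\|^2$ and
\[
W=\sum_{i,a}\{q_{ia}(Y_{ia}^2-1)+h_{ia}Y_{ia}\}.
\]
Expose the entries row by row, in the chosen orders. The coefficients $q_{ia},h_{ia}$ are known before $Y_{ia}$ is exposed, and each new entry is independent of the past. With $\gamma=EY_{11}^3$, the conditional variance of a summand is
\[
v_{ia}=(2+\Delta)q_{ia}^2+2\gamma q_{ia}h_{ia}+h_{ia}^2 .
\]
Let $\chi_{ia}=|q_{ia}|+|h_{ia}|$. We claim that, w.o.p.,
\begin{equation}\label{var}
\Big|\sum_{i,a}v_{ia}-s^2\Big|\le Cr\eta s,\quad
\sum_{i,a}\chi_{ia}^2\min\Big(1,\frac{r\chi_{ia}}s\Big)\le Cr\eta s,\quad
\max_{i,a}\chi_{ia}\le Cr\eta .
\end{equation}

For the first bound, $\one'D_i=\one'\bar g_i=0$ gives
\begin{align*}
\sum_av_{ia}={}&2\|M_i\|_F^2+\Delta A_{ii}^2/n+\|\bar g_i\|^2+\Delta\|D_i\|^2+2\gamma D_i'\bar g_i\\
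&+\big\{\|R_i\y_i\|^2-\|R_i\|_F^2+2(\bar g_i+\gamma q_i)'R_i\y_i\big\}.
\end{align*}
We have $2\sum_i(1/k_i-1/m)=\sigma_n^2+O(p/n^2)$ and $(p+\|A\|_F^2)/n^2\le C\eta s$. By (\ref{gsum}) and (\ref{trunc}), the first three terms therefore sum to $s^2+O(r\eta s)$. The next two sum to $O(r\eta s)$, by (\ref{trunc}), (\ref{diag}), (\ref{dsum}) and $\sum_i\|D_i\|^2\le\sum_i\|M_i\|_F^2\le Cs^2$. By (\ref{hw}), the term in braces has conditional log moment generating function at most $C\lambda^2\eta^2(\|M_i\|_F^2+\|g_i\|^2)$ for $|\lambda|\eta^2\le c$. Applying (\ref{sm}) with $\lambda=\pm r/(\eta s)$ shows that these terms also sum to $O(r\eta s)$.

For the second bound, let $\varphi(h)=r|h|^3/(s+r|h|)$. This function is convex, is comparable to $h^2\min(1,r|h|/s)$, and satisfies $(\varphi')^2\le9\varphi$. For a fixed matrix $R$ with $\|R\|\le C\eta$, the function $f(\y)=\sum_a\varphi((R\y)_a)$ thus has a $C\eta$-Lipschitz square root. Since $\varphi(h)\le r|h|^3/s$, we also have $Ef(K_1\zeta)\le Cr\eta\|R\|_F^2/s$. Apply Lemma \ref{convex} with $\lambda=c/\eta^2$, once to $\mathcal B$ and conditionally to each $R_i$. By Markov's inequality and (\ref{sm}),
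\[
\sum_{i,a}\{\varphi(g_{ia})+\varphi((R_i\y_i)_a)\}\le C(r\eta s+r^2\eta^2)\le Cr\eta s\qquad\text{w.o.p.}
\]
Also $\sum\varphi(q_{ia})\le Cr\eta s$, because $|q_{ia}|\le C\eta$ and $\sum q_{ia}^2\le Cs^2$. The second bound follows since $\varphi(2h)\le8\varphi(h)$.

For the third bound, $g_{ia}$ and, conditionally, $(R_i\y_i)_a$ are linear forms whose coefficient vectors have norm at most $C\eta$. A union bound suffices, as $np\le e^{r^2}$.

\medskip\noindent\textbf{Step 4. Change of measure.}
Let $\G$ be the event on which (\ref{gsum}), (\ref{trunc}), (\ref{dsum}) and (\ref{var}) hold. Fix a sign $\varsigma\in\{-1,1\}$. For $|z|\le3r$ write $t=\varsigma z/s$ and define
\begin{gather*}
\Lambda(q,h)=\log Ee^{q(Y_{11}^2-1)+hY_{11}},\qquad\psi(z)=\sum_{i,a}\Lambda(tq_{ia},th_{ia}),\\
dP_z=e^{tW-\psi(z)}\,dP .
\end{gather*}
Since $|tq_{ia}|\le Cr\eps$ is small, $P_z$ is a probability measure. Denote its expectation by $E_z$.

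Each summand of $\psi$ is convex in $z$ and lies between $0$ and $Cz^2\chi_{ia}^2/s^2$, even for $|z|\le6r$. Its derivative is therefore $O(|z|\chi_{ia}^2/s^2)$ for $|z|\le3r$. Its second derivative at zero is $v_{ia}/s^2$, and its third derivative is $O(\chi_{ia}^3/s^3)$ as long as $|z|\chi_{ia}\le3s$. Hence (\ref{var}) gives, on $\G$ and for $|z|\le3r$,
\begin{equation}\label{psi}
|\psi'(z)-z|\le Cr^2\eps,\qquad|\psi(z)-z^2/2|\le C\omega .
\end{equation}

Put $\Theta_i=t^2(\|M_i\|_F^2+\|\bar g_i\|^2)$. By the truncation, $\Theta_i\le Cnr^2\eps^2$ always, and $\sum_i\Theta_i\le Cr^2$ on $\G$. The Cauchy--Schwarz inequality and (\ref{hw}), applied first to each row and then to $\sum_i\|g_i\|^2$, give
\[
Ee^{2tW}\le\big(Ee^{C\sum_i\Theta_i}\big)^{1/2}\le e^{Cr^2}.
\]
This constant does not depend on the exponent $N$ in the definition of w.o.p. Since $\psi\ge0$, we have $P_z(\G^c)^2\le e^{Cr^2}P(\G^c)$. We can therefore fix $N$ so that
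\begin{equation}\label{bad}
P_z(\G^c)\le e^{-r^2},\qquad|z|\le3r .
\end{equation}

Under $P_z$, row $i$ has conditional density $F_i=e^{t\xi_i-\Psi_i}$ with respect to its original law, where $\Psi_i=\sum_a\Lambda(tq_{ia},th_{ia})\ge0$. By (\ref{hw}), $E^{(i)}F_i^2\le e^{C\Theta_i}$. Together with (\ref{small}) and $\Theta_i\le Cc_0^2n$, this yields
\begin{equation}\label{sing}
P_z(Z\ne Z^*)\le pe^{-c_1n/4}.
\end{equation}

\medskip\noindent\textbf{Step 5. The remainder under the new measure.}
We show that
\begin{equation}\label{rem}
E_z[e^{u|\R|};\G]\le C\exp\{C\eps(ur^2+u^2)\},\qquad0\le u\le c/\eps,\quad|z|\le3r .
\end{equation}
Let $U_i=n(J_i-E^{(i)}J_i)$. We have $0\le J_i\le C\min(V_i^2,|V_i|)$ and $|J_i-V_i^2/2|\le C|V_i|^3$. By (\ref{hw}), $E^{(i)}e^{c|U_i|}\le2$ and $E^{(i)}V_i^6\le Cn^{-3}$. Moreover $E^{(i)}V_i^2=2/k_i+\Delta(1/n+\|D_i\|^2)$. So (\ref{nu}), (\ref{trunc}) and (\ref{dsum}) give
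\begin{equation}\label{remdec}
ns|\R|\le\Big|\sum_iU_i\Big|+C(r^2\tau+\sqrt p)\qquad\text{on }\G .
\end{equation}

The change of measure has little effect on $U_i$, because $U_i$ is nearly uncorrelated with $\xi_i$. To see this, fix $i$ and write $\Pi=\Pi_i$, $\pi=\diag(\Pi)$ and
\[
Q=k_iV_i=\sum_a\pi_a(Y_{ia}^2-1)+2\sum_{a<b}\Pi_{ab}Y_{ia}Y_{ib}.
\]
Expand $Q^2$, using independence and $\sum_{j\ne a,b}\Pi_{aj}\Pi_{jb}=\Pi_{ab}(1-\pi_a-\pi_b)$ for $a\ne b$. This gives
\begin{gather*}
|E^{(i)}Q^2Y_{ia}|+|E^{(i)}Q^2(Y_{ia}^2-1)|\le C(1+|(\Pi\pi)_a|),\\
E^{(i)}Q^2Y_{ia}Y_{ib}=2\gamma^2\pi_a\pi_b+O(|\Pi_{ab}|),\qquad a\ne b .
\end{gather*}
Both $\|\pi\|$ and $\|\Pi\|_F$ are at most $\sqrt n$, so
\[
|E^{(i)}\xi_iQ^2|\le C\sqrt n\,(\|M_i\|_F+\|\bar g_i\|)+Cn\|M_i\| .
\]
The conditional $L^2$ norm of $J_i-V_i^2/2$ is $O(n^{-3/2})$. Therefore
\begin{equation}\label{cov}
|tE^{(i)}\xi_iU_i|\le C\big(\sqrt{\Theta_i/n}+|t|\eta\big)\le C(\Theta_i+r\eps).
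\end{equation}

Suppose first that $\Theta_i\le1$. We have
\[
|F_i-1-t\xi_i|\le e^{|t\xi_i|}(t^2\xi_i^2+\Psi_i),\qquad\Psi_i\le Ct^2(\|q_i\|^2+\|h_i\|^2).
\]
By (\ref{hw}) and H\"older's inequality, $F_i-1-t\xi_i$ has conditional $L^2$ norm $O(\Theta_i)$. With (\ref{cov}), this gives $|E^{(i)}F_iU_i|\le C(\Theta_i+r\eps)$. The inequality $e^v\le1+v+v^2e^{|v|}$ and the bound $E^{(i)}F_i^2\le C$ now yield
\begin{equation}\label{row}
\log E^{(i)}F_ie^{\lambda U_i}\le C|\lambda|(\Theta_i+r\eps)+C\lambda^2,\qquad|\lambda|\le c .
\end{equation}
If $\Theta_i>1$, the Cauchy--Schwarz inequality gives $E^{(i)}F_ie^{c|U_i|}\le e^{C\Theta_i}$. Jensen's inequality then gives (\ref{row}) again.

Iterate (\ref{row}) as a supermartingale bound under $P_z$. Since $p\eps\le\tau$,
\[
E_z\big[e^{\lambda|\sum_iU_i|};\G\big]\le2\exp(C\lambda r^2\tau+C\lambda^2p),\qquad0\le\lambda\le c .
\]
Take $\lambda=u/(ns)\le u\eps$. Then (\ref{rem}) follows from (\ref{remdec}), $\lambda\sqrt p\le1+\lambda^2p$ and $p/(ns)^2\le\eps$.

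\medskip\noindent\textbf{Step 6. The tail probabilities.}
Define
\[
\pi_+=P(\varsigma Z^*\ge x,\ \G),\qquad\pi_-=P(\varsigma Z^*\ge x,\ \G,\ Z=Z^*).
\]
Then $\pi_-\le P(\varsigma Z\ge x)\le\pi_++2e^{-r^2}$. For $\varsigma=-1$ this uses $Z\ge Z^*$. For $\varsigma=1$ it uses (\ref{small}) and $r\le c\sqrt n$, and this is the only use of that restriction. Since $e^{-r^2}/\Phi(-x)\le C/n\le C\omega$, it suffices to bound $\pi_+$ from above and $\pi_-$ from below.

Put $T_z=\varsigma W/s-z$, so that $\varsigma Z^*=z+T_z+\varsigma\R$. By (\ref{psi}),
\begin{equation}\label{lr}
\frac{dP}{dP_z}=\exp\{-z^2/2-zT_z+O(\omega)\}\qquad\text{on }\G .
\end{equation}
Let $c_2$ be a sufficiently small constant.

\emph{Case 1: $r^2\eps\le c_2$.} Take $z=x$ and put $\varrho=r^2\eps+\sqrt{r\eps}$. Then $\varrho$ is small and $r\varrho=\omega+\sqrt\omega$. On $\G$, (\ref{var}) gives $r\chi_{ia}\le s$ and hence $\sum\chi_{ia}^3\le C\eps s^3$. Under $P_x$, the variable $\varsigma W/s-\psi'(x)$ is a sum of martingale differences indexed by the entries. On $\G$ their conditional variances sum to $\psi''(x)=1+O(r\eps)$, and their conditional sixth moments sum to at most $C\sum\chi_{ia}^6/s^6\le C(r\eps)^4$. Lemma \ref{be} with $b=Cr\eps$, together with (\ref{psi}) and (\ref{bad}), gives
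\begin{equation}\label{kol}
\sup_v|P_x(T_x\le v)-\Phi(v)|\le C\varrho .
\end{equation}
In (\ref{rem}) take $u=\sqrt{r/\eps}$. Then $2x\le u\le c/\eps$ and $\eps(ur^2+u^2)=u\varrho\ge r$. For a large constant $C_1$, it follows that
\[
E_x[e^{x|\R|};\ \G,\ |\R|>C_1\varrho]\le Ce^{-r}.
\]
In particular, by (\ref{bad}) and (\ref{sing}), the event $\G'=\G\cap\{Z=Z^*,\ |\R|\le C_1\varrho\}$ has $P_x$-probability at least $1-C\varrho$. By (\ref{lr}),
\begin{align*}
\pi_+&\le e^{-x^2/2+C\omega}\big(E_x[e^{-xT_x};T_x\ge-C_1\varrho]+Ce^{-r}\big),\\
\pi_-&\ge e^{-x^2/2-C\omega}E_x[e^{-xT_x};T_x\ge C_1\varrho,\ \G'] .
\end{align*}
By (\ref{kol}), there is $\varrho'=C\varrho\le1$ such that, for all $v$,
\begin{align*}
P_x(-C_1\varrho\le T_x\le v)&\le(\Phi(v)-\Phi(-\varrho'))_+,\\
P_x(C_1\varrho\le T_x\le v,\ \G')&\ge(\Phi(v)-\Phi(\varrho'))_+ .
\end{align*}
The function $e^{-xv}$ is nonnegative and nonincreasing. The two expectations are therefore bounded, from above and from below respectively, by
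\[
\int_{\mp\varrho'}^\infty e^{-xv}\,d\Phi(v)=e^{x^2/2}\Phi(-x\pm\varrho').
\]
Finally, $\Phi(-x\pm\varrho')=\Phi(-x)e^{O(r\varrho)}$ and $e^{-x^2/2-r}\le C\Phi(-x)/n$. This proves the theorem in Case 1.

\emph{Case 2: $r^2\eps>c_2$.} Now $r\le C\omega$, so $\log\Phi(-x)=-x^2/2+O(\omega)$. By (\ref{lr}) and (\ref{rem}) with $u=z=x$,
\[
\pi_+\le e^{-x^2/2+C\omega}E_x[e^{x|\R|};\G]\le e^{-x^2/2+C\omega}.
\]
For the lower bound let $0\le z\le2r$. By (\ref{psi}),
\[
E_z[e^{\pm T_z};\G]=E_{z\pm1}[e^{\psi(z\pm1)-\psi(z)\mp z};\G]\le\exp(1/2+Cr^2\eps).
\]
Combine this with (\ref{rem}) at $u=1$, (\ref{bad}) and (\ref{sing}). For a large constant $C_2$, independent of $z$, the event
\[
\G\cap\{Z=Z^*,\ |T_z|+|\R|\le C_2r^2\eps\}
\]
has $P_z$-probability at least $1/2$. Choose $z=x+C_2r^2\eps$, which is at most $2r$ when $c_0$ is small. The event then implies $\varsigma Z^*\ge x$, and (\ref{lr}) gives
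\[
\pi_-\ge\tfrac12e^{-z^2/2-C\omega}\ge e^{-x^2/2-C\omega}.
\]
This proves the theorem in Case 2. \hfill$\square$

\subsection{Proof of Theorem \ref{power}}
Write $L=L_l(\Sigma_p)$. The inequality $(\lambda-1)^2\le2\max(1,\lambda)(\lambda-1-\log\lambda)$ for $\lambda>0$ \citep[Lemma 1]{WCM} gives $\|A\|^2\le\tr A^2\le2\tau L$. Hence $\tau\le C(1+L)$. If $\tau L\le cn$ with $c$ small, then (\ref{nd}) holds and
\[
\tau\le C\sqrt n,\qquad s_n\asymp\sigma_n\asymp1,\qquad0\le s_n^2-\sigma_n^2\le C\tau L/n,\qquad\eps_n\le C\tau/n .
\]
Put $x_0=L/\sigma_n-z_{1-\alpha}$ and $x=x_0\sigma_n/s_n$. Then $\beta_n=P(Z_n\le-x)$ and $\beta_n^0=\Phi(-x_0)$. Since $|(\log\Phi)'(v)|\le C(1+|v|)$,
\[
|\log\Phi(-x)-\log\Phi(-x_0)|\le C(1+L)^2\tau L/n\le Cw .
\]
If $x\ge0$, Theorem \ref{main}(1) applies with $\omega\le Cw$, and the required bound follows. If $x<0$, then $x$, $L$ and $\tau$ are bounded, so $w$ is small. Theorem \ref{main}(2), at points decreasing to $-x$, gives $\beta_n=1-P(Z_n>-x)=\Phi(-x)+O(\sqrt w)$. This suffices because $\Phi(-x)\ge1/2$.

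In both situations of statement (1), we have $\tau L=o(n)$ and $w\to0$. In statement (2), $w\le C\tau L^3/n+o(1)=o(L^2)$, while $\log\beta_n^0\sim-L^2/(2\sigma_n^2)$. \hfill$\square$

\subsection{Proofs of Propositions \ref{sharp} and \ref{nec}}
\noindent\emph{Proof of Proposition \ref{sharp}.} Let $\lambda_i$ be the eigenvalues of $\Sigma_p$ and $\kappa_j$ the cumulants of $s_nZ_n$. For Gaussian data $k_i(1+V_i)$ is $\chi^2_{k_i}$, so $E\ell(V_i)=1/k_i+O(n^{-2})$. By (\ref{dec}) and (\ref{nu}), $\kappa_1=O(1/n)$. Integration against the Wishart density shows that, up to an affine function of $t$, the cumulant generating function is
\[
\sum_i\log\Gamma(k_i/2-t)-(m/2-t)\sum_i\log(1-2t\lambda_i/m).
\]
Thus, for $j\ge2$,
\[
\kappa_j=(j-1)!\sum_i\sum_{l\ge0}\Big(\frac{k_i}2+l\Big)^{-j}+(j-2)!\Big(\frac2m\Big)^{j-1}\sum_i\{(j-1)\lambda_i^j-j\lambda_i^{j-1}\}.
\]
In both cases $\tau=O(n^{1/4})$. It follows that $|\kappa_j|\le j!(C\tau/n)^{j-2}$ for $j\ge3$, and that
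\[
\kappa_2=\sigma_n^2+\frac{2(\rho-1)^2}m+O(n^{-1}),\qquad\kappa_3\sim\frac{4y^2}{n(1-y)} .
\]

We use Lemma 2.3 of \cite{SS}. If a standardized variable $U$ has cumulants satisfying $|\kappa_j(U)|\le j!\,h^{j-2}$ for $j\ge3$, then for $0\le x\le c/h$,
\[
P(U\le-x)=\Phi(-x)\exp\{-\kappa_3(U)x^3/6+O(h^2x^4)\}\{1+O(h(1+x))\}.
\]
Apply this with $h=C\tau/n$ and $x=(L+\kappa_1-z_{1-\alpha}\sigma_n)/\sqrt{\kappa_2}\sim L/\sigma$. With $x_0$ as in the previous proof, we obtain
\[
\log\frac{\beta_n}{\beta_n^0}=\frac{x_0^2-x^2}2-\frac{\kappa_3x^3}{6\kappa_2^{3/2}}+o(1).
\]
In case (1), the first term tends to zero and the second to $-2y^2a^3/(3(1-y)\sigma^6)$. In case (2), $\rho\sim L$, so the first term tends to $a^4/\sigma^4$ and the second to zero. \hfill$\square$

\medskip\noindent\emph{Proof of Proposition \ref{nec}.} If $\Delta=-2$, the entries are bounded. Otherwise fix a large $n$ and let $\rho\to\infty$. Then $\eps_n\to(n(2+\Delta))^{-1/2}$, and (\ref{split}) gives
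\[
\liminf_{\rho\to\infty}Z_n\ge\sqrt{n/(2+\Delta)}\,(B_{11}-1).
\]
Apply the assumed bound at $x=a\sqrt n$, with $a>0$ small and fixed. By Fatou's lemma, $P(B_{11}>1+a\sqrt{2+\Delta})\le e^{-a^2n/4}$ for all large $n$. Since $B_{11}\ge(Y_{11}-Y_{12})^2/(2m)$, the difference $Y_{11}-Y_{12}$ has sub-Gaussian tails. So does $Y_{11}$, by independence and $P(|Y_{12}|\le2)\ge3/4$. \hfill$\square$

\end{document}
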